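# A LOWER BOUND FOR STRONG FACTORISATION EQUIVALENCE OF CHAIN GRAPHS WITH A FIXED NUMBER OF STATES

Claude

*Autonomous unpublished manuscript*

A discrete density *factorises strongly* with respect to a chain graph if it is a product of Markov kernels, one for each component, and each kernel factorises according to the closure graph of its component. Studený, Roverato and Štěpánová asked for a graphical characterisation of the resulting equivalence of chain graphs. We show that if every variable has $q$ states, where $q\ge 2$ is fixed, then deciding this equivalence is coNEXP-hard. For graphs that differ by one feasible merging of components the problem is coNEXP-complete. It follows, without any unproved hypothesis, that for fixed $q\geq 2$ the equivalence cannot be characterised by graphical patterns recognisable in polynomial time. We also construct, for every $k\ge 2$, two chain graphs that are equivalent exactly when $q\le k$.

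*Keywords:* chain graph, strong factorisation, factorisation equivalence, feasible merging components, computational complexity

*AMS Subject Classification:* 62H05, 68Q17, 05C90

## 1. INTRODUCTION

Chain graph models go back to Lauritzen and Wermuth [8]. Frydenberg [4] proved that two chain graphs are Markov equivalent iff they share the underlying graph and the complexes. He also proved that a strictly positive density is Markovian iff it factorises. Lauritzen [7] extended the factorisation condition to densities with zeros.

Studený, Roverato and Štěpánová [17] noticed that this extension has two readings. In *factorisation*, the conditional density of a component given its parents may vanish identically on parent configurations of probability zero. In *strong factorisation*, it has to be a Markov kernel. For the first reading they proved that two graphs define the same model iff they satisfy Frydenberg's condition, whichever non-trivial finite sample spaces are fixed [17, Theorem 16]. Their tool was the feasible merging of components, an operation also studied in [15]. For the second reading they gave a four-node example in which a feasible merging changes the model, and they left the graphical characterisation open. Later applications of feasible merging [6, 13] concern independence structures, and we know of no published progress on this question.

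We show that their theorem has no efficiently checkable counterpart for strong factorisation. Suppose that all variables have the same fixed number $q\ge2$ of states. Then it is coNEXP-complete to decide whether one feasible merging preserves the strong factorisation model (Theorem 11). Hence neither equivalence nor non-equivalence can in general be certified in polynomial time (Corollary 12). The independence of the sample spaces fails as well: a merging can preserve the model up to any prescribed number of states and change it beyond that number (Theorem 9).

The closest lower bounds that we know concern other objects. Markov equivalence is coNP-complete for two classes of graphs describing stochastic processes [11, 12]. Makowski [10] proved that conditional independence implication with bounded cardinalities is coNEXP-hard. His input is an arbitrary list of independence statements, whereas our two graphs represent the same statements.

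Some of our devices have precedents. The game in Section 4 resembles hat guessing [2]. The proof of Proposition 8 shrinks the images of maps, as is done for synchronising automata [18]. Section 6 borrows the language of network coding [1], and the idea of expressing a logical clause by a decoding requirement appears in the work of Li [9]. No theorem from these three areas is assumed.

### 1.1. Structure of the paper

Section 2 collects the definitions and the results that we quote. In Section 3, the effect of a feasible merging is reduced to an extension problem for factorising functions. Section 4 translates a combinatorial game into a pair of chain graphs. Section 5 combines many local demands into one game and derives the dependence on the number of states. The lower bound is obtained in Section 6. The four longer proofs are in the Appendix.

Lemma 1, Theorem 2 and Lemma 3(a) are known, and the binary case of Lemma 6(a) is essentially Example 2 of [17]. The main new results are Theorems 9 and 11.

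## 2. BASIC CONCEPTS

### 2.1. Graphical concepts

We use the terminology of [17]. A *chain graph* $H$ over a finite set $N$ has lines and arrows, with at most one edge between two nodes. Its *components* are the maximal sets connected by lines. It is required that they can be ordered so that every arrow leads from an earlier component to a later one.

The set of nodes sending an arrow to a set $C$ is denoted by $\mathrm{pa}_H(C)$. A set is *complete* if every two of its nodes are joined by a line. The *closure graph* $\bar H(C)$ of a component $C$ is the undirected graph over $C\cup\mathrm{pa}_H(C)$ in which two nodes are joined if they are adjacent in $H$ or both lie in $\mathrm{pa}_H(C)$.

Let $U$ and $L$ be components with at least one arrow from $U$ to $L$. *Merging* them means turning all such arrows into lines. The merging is *feasible* if $\mathrm{pa}_H(L)\cap U$ is complete and each node $b$ of this set satisfies $\mathrm{pa}_H(L)\setminus U\subseteq \mathrm{pa}_H(b)$. We need the following facts [17, Lemmas 5 and 32].

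**Lemma 1.** Let $H'$ arise from $H$ by a feasible merging of $U$ and $L$. Put $M=U\cup L$ and $P=\mathrm{pa}_H(L)$. Then $H'$ is a chain graph and $P\setminus U\subseteq\mathrm{pa}_H(U)=\mathrm{pa}_{H'}(M)$. The set of common nodes of $\bar H(U)$ and $\bar H(L)$ is $P$, and it is complete in both graphs. A set is complete in $\bar H'(M)$ iff it is complete in $\bar H(U)$ or in $\bar H(L)$.

The remaining components keep their parents and their closure graphs.

### 2.2. Factorisation and strong factorisation

Throughout, $q\ge2$ and every variable takes values in $\mathsf X=\{0,\dots,q-1\}$. The set of configurations for a set $A$ is $\mathsf X_A=\mathsf X^A$. The restriction of a configuration $x$ to $B$ is $x_B$, and $[y,z]$ is the concatenation of configurations for disjoint sets.

A function $f:\mathsf X_A\to[0,\infty)$ *factorises according to* an undirected graph over $A$ if it is a product of non-negative potentials $\psi_K(x_K)$, with $K$ ranging over the complete sets. A *kernel* for a component $C$ is a non-negative function on $\mathsf X_{C\cup\mathrm{pa}_H(C)}$ whose sum over $x_C$ is 1 for *every* configuration of the parents.

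A density $p$ on $\mathsf X_N$ *factorises with respect to* $H$ if it is a product of versions of its conditional densities $p_{C|\mathrm{pa}_H(C)}$, one for each component, each factorising according to $\bar H(C)$. It *factorises strongly* if these versions can be chosen to be kernels [17, Corollary 13 and Definition 2]. We denote the two classes of densities by $\mathcal F_q(H)$ and $\mathcal F^*_q(H)$.

Any product of kernels $k_C$, one for each component, is a density having the $k_C$ as versions of its conditional densities. This is seen by summing out the components in reverse order. Thus $\mathcal F_q^*(H)$ consists of all products of factorising kernels.

We call $G$ and $H$ *$q$-equivalent* if $\mathcal F^*_q(G)=\mathcal F^*_q(H)$. This is the strong factorisation equivalence of [17], relative to $\mathsf X_N$.

### 2.3. Complexity

NEXP is the class of problems solvable in non-deterministic time $2^{n^{O(1)}}$, and coNEXP is the class of their complements. Hardness refers to polynomial-time many-one reductions. The non-deterministic time hierarchy theorem [16] gives $\mathrm{NP}\ne\mathrm{NEXP}$.

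A *dependency quantified Boolean formula* $\Phi$ consists of

- universal variables $u_1,\dots,u_n$,
- existential variables $y_i$, $i\in I\neq\emptyset$, each with a set $D_i\subseteq\{u_1,\dots,u_n\}$,
- a list of clauses in these variables, none containing a variable together with its negation.

The formula is *true* if there are functions $\phi_i:\{0,1\}^{D_i}\to\{0,1\}$ such that, for all Boolean values of the universal variables, the values $y_i=\phi_i(u_{D_i})$ satisfy every clause. The next result is due to Peterson and Reif [14]; see [3] for a short proof.

**Theorem 2.** Deciding whether a dependency quantified Boolean formula is true is NEXP-complete.

The restriction to clauses loses nothing. Each subformula of a general Boolean formula can be named by a new existential variable depending on all the universal ones.

## 3. MAXIMAL FUNCTIONS

Turning a conditional density into a kernel means defining it on further parent configurations without changing it on the old ones. It is convenient to ignore normalisation here.

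**Definition 1.** Fix an undirected graph and a complete set $P$ in it, and let $f,g$ factorise according to the graph. For a set $B$ of nodes, put $\mathrm{dom}_Bf=\{x_B;\ f(x)>0\}$. The *domain* of $f$ is $\mathrm{dom}f=\mathrm{dom}_Pf$. We say that $g$ is an *extension* of $f$ if $g(x)=f(x)$ whenever $x_P\in\mathrm{dom}f$. The function $f$ is *total* if $\mathrm{dom}f=\mathsf X_P$, and *maximal* if its only extension is $f$ itself.

Extension is transitive, and a proper extension has a strictly larger domain. Hence every factorising function has a maximal extension. The zero function is not maximal.

Maximality depends only on the support. For a set $S$ of configurations, write $S_K=\{x_K;\ x\in S\}$ and
$$\mathrm{cl}(S)=\{y;\ y_K\in S_K\text{ for every complete }K\}.$$
Part (a) below is the well-known support condition for undirected models; see [5].

**Lemma 3.**

(a) A set $S$ is the support of a factorising function iff $\mathrm{cl}(S)=S$.

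(b) A factorising function $f$ with support $S$ is maximal iff, for every $x$ with $x_P\notin S_P$, there is $y\in\mathrm{cl}(S\cup\{x\})\setminus S$ with $y_P\in S_P$.

*Proof.* A factorising function that is positive on a set is positive on its closure. The product of the indicators of the sets $S_K$ has support $\mathrm{cl}(S)$. These two facts give (a).

A proper extension of $f$ is positive at some $x$ with $x_P\notin S_P$, and hence on $\mathrm{cl}(S\cup\{x\})$. No $y$ as in (b) exists for this $x$. Conversely, suppose that there is no such $y$ for some $x$ with $x_P\notin S_P$. Keep each potential $\psi_K$ of $f$ unchanged on $S_K$, give it the value 1 at $x_K$ if $x_K\notin S_K$, and give it the value 0 elsewhere. The new product has support $\mathrm{cl}(S\cup\{x\})$ and equals $f$ on $S$, so it is a proper extension. □

### 3.1. The effect of a feasible merging

**Proposition 4.** Let $H'$ arise from $H$ by a feasible merging of $U$ and $L$. Put $P=\mathrm{pa}_H(L)$ and $W=P\setminus U$. Then $\mathcal F_q^*(H)\subseteq\mathcal F_q^*(H')$. The inclusion is strict iff some function $f$ factorising according to $\bar H(L)$ is maximal but not total (relative to $P$) and satisfies $\mathrm{dom}_Wf=\mathsf X_W$.

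The proof is in Section A1. If $W=\emptyset$, the last condition only says that $f\ne0$. In that case *the two graphs are $q$-equivalent iff every function factorising according to $\bar H(L)$ has a total extension.*

**Corollary 5.**

(a) If $H'$ arises from $H$ by a feasible merging and the graphs are not $q$-equivalent, then they are not $q'$-equivalent for any $q'>q$.

(b) For fixed $q$, and for pairs in which one graph arises from the other by a series of feasible mergings, $q$-equivalence is in coNEXP.

*Proof.* (a) Take $f$ as in Proposition 4. Let $\pi(\alpha)=\min(\alpha,q-1)$ act coordinate-wise on configurations with $q'$ states, and put $f'=f\circ\pi$. All the required properties of $f'$ except maximality are immediate.

Let $g'$ extend $f'$ and let $x'$ be any configuration. For each node choose a right inverse of $\pi$, so that the resulting coordinate-wise map $\sigma$ satisfies $\sigma(\pi(x'))=x'$. Then $g'\circ\sigma$ extends $f$, and therefore equals $f$. Thus $g'(x')=f(\pi(x'))=f'(x')$.

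(b) The series has fewer than $|N|$ steps, and the models increase along it. Its ends are therefore non-equivalent iff some step gives a strict inclusion. Guess the series, the step, and the support of a function $f$ as in Proposition 4. By Lemma 3, the guess can be checked in time polynomial in $q^{|N|}$. □

### 3.2. Maximal functions on a square

The *square* is the undirected cycle $b-d-e-c-b$, with $P=\{b,c\}$. A domain is then a relation $E\subseteq\mathsf X\times\mathsf X$, with rows indexed by $x_b$ and columns by $x_c$. The row of $\beta$ is $E[\beta]=\{\gamma;\ (\beta,\gamma)\in E\}$.

We regard $E$ as a bipartite graph on the $q$ rows and the $q$ columns, and call it *connected* if this graph on $2q$ vertices is connected. In particular, a connected relation has no empty row. An example is the *cross* with centre $(\beta,\gamma)$, defined by the condition "$x_b=\beta$ or $x_c=\gamma$".

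For this centre, assign four bits to a configuration:
$$\bar b=\mathbf 1\{x_b\ne\beta\},\quad \bar d=\mathbf 1\{x_d\ne0\},\quad \bar e=\mathbf 1\{x_e\ne0\},\quad \bar c=\mathbf 1\{x_c=\gamma\}.$$
Let $\chi_{\beta,\gamma}$ be the indicator of $\bar b\le\bar d\le\bar e\le\bar c$. It factorises according to the square, and its domain is the cross.

**Lemma 6.**

(a) The function $\chi_{\beta,\gamma}$ is maximal.

(b) The domain of every maximal function on the square is connected.

*Proof.* (a) The projection of the support on each of the pairs $bd$, $de$, $ec$, $bc$ consists of all pairs of values with non-decreasing bits. If $x_P$ is outside the cross, then $\bar b=1$ and $\bar c=0$. So the bits of $x$ decrease along $bd$, along $de$ or along $ec$. Choose $y$ agreeing with $x$ on that pair and having the bits $1011$, $0101$ or $0010$, respectively. This $y$ meets the condition of Lemma 3(b).

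(b) Let
$$f=\psi_0(x_b,x_c)\,\psi_1(x_b,x_d)\,\psi_2(x_d,x_e)\,\psi_3(x_e,x_c)$$
be maximal, with domain $E\neq\emptyset$. Setting $\psi_0=1$ outside $E$ gives an extension, which must be $f$ again. We may therefore assume that $\psi_0>0$ everywhere.

If the row of some $\beta$ were empty, we could replace $\psi_1(\beta,\cdot)$ by $\psi_1(\beta',\cdot)$, where $\beta'$ has a non-empty row. This would give a proper extension. Thus no row is empty, and by symmetry no column is empty.

Suppose that $E$ is not connected. Then $f$ is positive at two quadruples $(\beta,\delta,\varepsilon,\gamma)$ and $(\beta',\delta',\varepsilon',\gamma')$, listed in the order $b,d,e,c$, such that $(\beta,\gamma)$ and $(\beta',\gamma')$ lie in different connected parts of $E$. Increase $\psi_2(\delta,\varepsilon')$ by 1.

The product changes only at quadruples $(\beta'',\delta,\varepsilon',\gamma'')$ with $\psi_1(\beta'',\delta)>0$ and $\psi_3(\varepsilon',\gamma'')>0$. For these, $(\beta'',\gamma)\in E$ and $(\beta',\gamma'')\in E$. So the row $\beta''$ and the column $\gamma''$ lie in different parts, and $(\beta'',\gamma'')\notin E$. The new product is thus an extension of $f$. Its domain contains $(\beta,\gamma')\notin E$, which contradicts maximality. □

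## 4. FROM GAMES TO CHAIN GRAPHS

By Lemma 6, a square can enforce any cross, and it can always be extended so as to permit a connected relation. The following game describes many squares acting together.

**Definition 2.** A *game* $\Gamma$ consists of a finite set $V$ of variables and a non-empty finite set of *players*. Each player $j$ has a *view* $A_j\subseteq V$. A *unary* player has a *target* $c_j\in V\setminus A_j$. A *binary* player has as its target an ordered pair $(b_j,c_j)$ of distinct variables in $V\setminus A_j$.

A *$q$-strategy* specifies

- for each unary player, a function $h_j:\mathsf X_{A_j}\to\mathsf X$,
- for each binary player and each $z\in\mathsf X_{A_j}$, a connected relation $E_j(z)$.

The strategy is *simple* if all these relations are crosses. A configuration $x\in\mathsf X_V$ *obeys* a unary player if $x_{c_j}=h_j(x_{A_j})$, and a binary player if $(x_{b_j},x_{c_j})\in E_j(x_{A_j})$. A *survivor* is a configuration obeying all players. The strategy is *winning* if it has no survivor.

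Given $\Gamma$, introduce three new nodes $a_j,d_j,e_j$ for every player $j$. Let $P$ be the set of all the $a_j$, and let $Z=P\cup V$. For a binary player put $B_j=A_j\cup\{a_j\}$. For a unary player put $B_j=A_j$ and $b_j=a_j$. The undirected graph $H'_\Gamma$ has the following lines:

- all lines between nodes of $Z$,
- the lines $b_j-d_j-e_j-c_j$ for every $j$,
- the lines joining both $d_j$ and $e_j$ to every node of $B_j$, for every $j$.

Let $H_\Gamma$ arise by turning every line between $P$ and the set $L$ of remaining nodes into an arrow directed out of $P$. Its components are $P$ and $L$, and $\mathrm{pa}(L)=P$ is complete. Merging them is therefore feasible. The result of the merging is $H'_\Gamma$, which is also the closure graph of $L$.

**Proposition 7.**

(a) If $\Gamma$ has a simple winning $q$-strategy, then $H_\Gamma$ and $H'_\Gamma$ are not $q$-equivalent.

(b) If $\Gamma$ has no winning $q$-strategy, then they are $q$-equivalent.

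The proof is in Section A2. A game might satisfy neither hypothesis, but one of them holds in each of our applications.

**Example 1.** Let $V=\{c\}$, with two unary players having empty views and the target $c$. They win by prescribing different values. The corresponding graphs have seven nodes and are not $q$-equivalent for any $q\ge2$.

## 5. DEMANDS AND RELAYS

Winning is a single global condition. We now show how it can express a conjunction of local ones.

**Definition 3.** A *demand* in a game is a pair $(O,v)$, where $O$ is a set of variables and $v\notin O$ is a variable. A $q$-strategy *meets* the demand if there is a function $\gamma:\mathsf X_O\to\mathsf X$ such that $x_v\ne\gamma(x_O)$ for every survivor $x$.

In words, an observer of $O$ can always name a value that $v$ does not take.

Let $\Delta$ be a game with demands $(O_1,v_1),\dots,(O_m,v_m)$, $m\ge1$. We define *relays* recursively. Each relay has an *entry* variable and an *exit* variable.

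- A relay of level 0 has no players and one variable, which is both its entry and its exit.
- A relay of level $\ell+1$ contains a copy of $\Delta$ and relays $\Lambda_0,\dots,\Lambda_m$ of level $\ell$, all pairwise disjoint. Let $s_i$ and $t_i$ be the entry and the exit of $\Lambda_i$. For $i=1,\dots,m$ there is a further binary player, the *$i$th link*, with view $O_i\cup\{t_{i-1}\}$ and target $(v_i,s_i)$. Here $O_i$ and $v_i$ are taken in the new copy of $\Delta$. The entry is $s_0$ and the exit is $t_m$.

For $k\ge2$, the game $\Delta^{[k]}$ consists of a relay of level $k-1$ and a *closing* unary player, whose view is the exit and whose target is the entry. It contains at most $(m+1)^{k-1}$ copies of $\Delta$. For fixed $k$ it can thus be constructed in polynomial time.

**Proposition 8.**

(a) For any $q\ge2$, if some simple $q$-strategy for $\Delta$ meets all the demands, then $\Delta^{[k]}$ has a simple winning $q$-strategy.

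(b) For $2\le q\le k$, if no $q$-strategy for $\Delta$ meets all the demands, then $\Delta^{[k]}$ has no winning $q$-strategy.

The proof is in Section A3. As a first application, we determine how the effect of a merging can depend on the number of states.

**Theorem 9.** For a feasible merging, consider the set of those $q\ge2$ for which the two graphs are $q$-equivalent. The sets that occur are exactly $\emptyset$, the set of all integers $q\ge2$, and the sets $\{2,\dots,k\}$ with $k\ge2$.

*Proof.* Corollary 5(a) excludes all other sets. Example 1 gives the empty set. Merging $a\to b$ into $a-b$ gives the full set, since both models contain all densities.

Given $k\ge2$, let $\Delta$ have the variables $v_1,\dots,v_k,o$ and one unary player, with view $\{v_1,\dots,v_k\}$ and target $o$. The demands are $(\{o\},v_i)$, $i=1,\dots,k$.

If $q>k$, the player can prescribe a value different from all the $x_{v_i}$. This simple strategy meets the demands with $\gamma_i$ the identity.

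If $q\le k$, take any strategy and any functions $\gamma_i$. There is a survivor with $x_{v_i}=\gamma_i(i-1)$ for $i=1,\dots,q$. For $i=x_o+1$ it satisfies $x_{v_i}=\gamma_i(x_o)$. Hence the demands cannot all be met.

By Propositions 8 and 7, the two graphs of the game $\Delta^{[k]}$ are $q$-equivalent iff $q\le k$. □

## 6. THE LOWER BOUND

### 6.1. The game of a formula

Fix $q\geq 2$ and a formula $\Phi$ as in Section 2.3. We use two building blocks.

- To add a *message* $r$ means to add variables $r^{(1)},\dots,r^{(q-1)},r$ and a unary player with view $\{r^{(1)},\dots,r^{(q-1)}\}$ and target $r$.
- To add a *receiver of $r$ with view $B$* means to add a variable $o$, a unary player with view $B$ and target $o$, and the demands $(\{o\},r^{(i)})$, $i=1,\dots,q-1$.

These demands will force the view of the receiver to determine the value of $r$.

Let $u_0$ be a new variable and put $Y=\{u_0,\dots,u_n\}\cup\{y_i;\ i\in I\}$. The *forbidden assignments* are the following maps $\nu$ from subsets $Y_\nu\subseteq Y$ to $\mathsf X$:

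- for each clause, the Boolean assignment to its variables that falsifies it, together with $u_0\mapsto0$,
- for each $i\in I$ and each $\alpha\in\{2,\dots,q-1\}$, the assignment $u_0\mapsto0$, $y_i\mapsto\alpha$.

The game $\Delta_\Phi$ and its demands are built in four stages.

1. Add the variables $u_1,\dots,u_n$ and the messages $u_0,r_1,\dots,r_{q-1}$. Put $R=\{r_1,\dots,r_{q-1}\}$.
2. For each $i\in I$, add the variable $y_i$ and a unary player with view $D_i\cup\{u_0\}$ and target $y_i$. Add a receiver of $u_0$ with view $D_i\cup\{y_i\}$.
3. For each $v\in Y$ and $\alpha\in\mathsf X$, add a variable $v^\alpha$ and a binary player with view $R$ and target $(v,v^\alpha)$. For each $v\in Y$ and $r\in R$, add a receiver of $r$ with view $\{v,v^0,\dots,v^{q-1}\}$.
4. For each forbidden assignment $\nu$, add a receiver of $r_1$ with view
$$Y\cup(R\setminus\{r_1\})\cup\{v^{\nu(v)};\ v\in Y_\nu\}.$$

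The intention is that $v^\alpha$ carries information about $R$ unless $v$ takes the value $\alpha$. A receiver of stage 4 then loses track of $r_1$ precisely when its forbidden assignment occurs. The message $u_0$ forces every $y_i$ to take all $q$ values.

**Proposition 10.**

(a) If $\Phi$ is true, then some simple $q$-strategy for $\Delta_\Phi$ meets all the demands.

(b) If some $q$-strategy for $\Delta_\Phi$ meets all the demands, then $\Phi$ is true.

The proof is in Section A4.

### 6.2. The main result

**Theorem 11.** Let $q\ge2$ be fixed.

(a) Deciding whether two chain graphs are $q$-equivalent is coNEXP-hard. This holds even if the first graph has two components and the second is the undirected graph obtained by their feasible merging.

(b) For pairs in which one graph arises from the other by one feasible merging, or by a series of them, the problem is coNEXP-complete.

(c) Deciding whether a chain graph $H$ satisfies $\mathcal F_q^*(H)=\mathcal F_q(H)$ is coNEXP-hard.

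*Proof.* Given $\Phi$, put $\Gamma=(\Delta_\Phi)^{[q]}$. Since $q$ is fixed, $H_\Gamma$ and $H'_\Gamma$ can be constructed in polynomial time. If $\Phi$ is true, parts (a) of Propositions 10, 8 and 7 show that they are not $q$-equivalent. If $\Phi$ is false, parts (b) show that they are. Theorem 2 now gives (a), and Corollary 5(b) gives (b).

The graph $H'_\Gamma$ has a single component, without parents, so $\mathcal F^*_q(H'_\Gamma)=\mathcal F_q(H'_\Gamma)$. A feasible merging does not change $\mathcal F_q$ [17, Proposition 15]. Hence $\mathcal F^*_q(H'_\Gamma)=\mathcal F_q(H_\Gamma)$, and the same reduction proves (c). □

To say which characterisations are excluded, we use the following notion. A *system of patterns* assigns to each chain graph $H$ over $N$ a set $\mathcal I(H)$ of words, of length bounded by a fixed polynomial in $|N|$, so that "$w\in\mathcal I(H)$" is decidable in polynomial time. The set $\mathcal I(H)$ may be exponentially large. Edges, complexes, immoralities, flags and triplexes are all examples. So the three equivalences given graphically in [17, Theorems 4 and 16, Section 6.1] all have the form $\mathcal I(G)=\mathcal I(H)$.

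**Corollary 12.** For fixed $q\ge2$, neither $q$-equivalence nor its negation is in NP, even for pairs that differ by one feasible merging. In particular:

(a) There is no system of patterns such that $G$ and $H$ are $q$-equivalent iff $\mathcal I(G)=\mathcal I(H)$.

(b) No condition testable in polynomial time describes the mergings that yield a $q$-equivalent graph.

*Proof.* If non-equivalence were in NP, Theorem 11 would give $\mathrm{NP}=\mathrm{NEXP}$. If equivalence were in NP, it would give
$$\mathrm{NEXP}\subseteq\mathrm{coNP}\subseteq\mathrm{EXP}\subseteq\mathrm{NEXP}.$$
The deterministic class EXP is closed under complementation, so again $\mathrm{NP}=\mathrm{NEXP}$. Both conclusions contradict the hierarchy theorem.

If a system as in (a) existed, a word lying in exactly one of $\mathcal I(G)$ and $\mathcal I(H)$ would certify non-equivalence in polynomial time. Part (b) is immediate. □

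## CONCLUSIONS

For ordinary factorisation, every feasible merging preserves the model, regardless of the sample spaces [17]. For strong factorisation with a fixed number $q\ge2$ of states, deciding whether it does so is coNEXP-complete, and the answer can change after any prescribed number of states. Among the variants of factorisation considered in [17], the graphical theory thus stops at the one that its authors preferred.

The results have three limitations. The coNEXP upper bound is proved only for graphs linked by a series of mergings. The graphs in the reduction contain large complete sets, so nothing is claimed for graphs with bounded clique size. Finally, the reduction depends on $q$, and it gives no lower bound for the finer equivalence that requires equal models for all sample spaces at once.

## APPENDIX: THE PROOFS

### A1. Proof of Proposition 4

Put $M=U\cup L$. If $k_U$ and $k_L$ are factorising kernels for $H$, then $k_Uk_L$ is a factorising kernel for $M$ in $H'$, by Lemma 1. This gives the inclusion.

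**I.** *If a function $f$ with the stated properties exists, then the inclusion is strict.*

The sum $\zeta=\sum_{x_M}f(x_{L\cup P})$ is a strictly positive function of $x_W$. By Lemma 1, $f/\zeta$ is a factorising kernel for $M$. Taking uniform kernels for all other components, we obtain $p\in\mathcal F_q^*(H')$ whose marginal $p_{L\cup P}$ is a positive constant multiple of $f/\zeta$.

Suppose that $p\in\mathcal F_q^*(H)$. Then $p_{L\cup P}=k_L\cdot p_P$ for a factorising kernel $k_L$. Hence $f=k_L\cdot\mu$ for some non-negative function $\mu$ of $x_P$, which is positive exactly on $\mathrm{dom}f$. Replacing the zeros of $\mu$ by ones gives a total extension of $f$. This is impossible, because $f$ is maximal and not total.

**II.** *If no such function exists, then the models coincide.*

Let $k_M$ be a factorising kernel for $M$. By Lemma 1, $k_M=f_Uf_L$, where $f_U$ and $f_L$ factorise according to $\bar H(U)$ and $\bar H(L)$. Since $k_M$ is a kernel and $W\subseteq\mathrm{pa}_{H'}(M)$, we have $\mathrm{dom}_Wf_L=\mathsf X_W$. The same holds for a maximal extension $f$ of $f_L$, which is therefore total. Put
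$$k_L=\frac{f}{\sum_{x_L}f},\qquad k_U=f_U\cdot\sum_{x_L}f_L=\sum_{x_L}k_M .$$
These are kernels for $L$ and $U$. They factorise because $P$ is complete in both closure graphs. If $x_P\in\mathrm{dom}f_L$, then $f$ and $f_L$ agree for all $x_L$, so $k_Uk_L=k_M$. Otherwise $k_U$ and $k_M$ both vanish. Thus $k_M=k_Uk_L$ everywhere. □

### A2. Proof of Proposition 7

By the observation following Proposition 4, the graphs are $q$-equivalent iff every function factorising according to $H'_\Gamma$ has a total extension relative to $P$. Write $Q_j=(b_j,d_j,e_j,c_j)$.

**I.** *The functions factorising according to $H'_\Gamma$ are exactly those of the form*
$$f(x)=\varphi(x_Z)\cdot\prod_j f_j^{\,x_{B_j}}(x_{Q_j}),\tag{1}$$
*where $\varphi\ge0$ and each $f_j^z$, $z\in\mathsf X_{B_j}$, factorises according to the square.*

Indeed, the complete sets are the subsets of $Z$ and the subsets of $B_j\cup\{b_j,d_j\}$, $B_j\cup\{d_j,e_j\}$ and $B_j\cup\{e_j,c_j\}$. Moreover, $B_j\cup\{b_j,c_j\}\subseteq Z$.

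**II.** *A simple winning strategy yields a function with no total extension.*

Define $f$ by (1), with $\varphi\equiv1$ and the following factors.

- For a unary player, $f_j^z=\chi_{1,h_j(z)}$.
- For a binary player with $z_{a_j}=0$, $f_j^z=\chi_{\beta,\gamma}$, where $(\beta,\gamma)$ is the centre of $E_j(z_{A_j})$.
- For a binary player with $z_{a_j}\ne0$, $f_j^z\equiv1$.

The factor of any player $i$ equals 1 whenever $x_{a_i}=1$ and $x_{d_i}=x_{e_i}=0$, regardless of the other variables.

Suppose that $g$ is a total extension of $f$. Choose $x$ with $g(x)>0$ and $x_P=(0,\dots,0)$. The strategy is winning, so $x_V$ disobeys some player $j$. Put $z=x_{B_j}$. For either kind of player,
$$(x_{b_j},x_{c_j})\notin\mathrm{dom}f_j^z.\tag{2}$$

For a quadruple $\xi$, let $\iota(\xi)$ arise from $x$ by placing $\xi$ on $Q_j$ and by setting $a_i$ to 1 and $d_i,e_i$ to 0 for all $i\ne j$. This leaves the coordinates in $B_j$ unchanged, and $f\circ\iota=f_j^z$. The configuration $\iota(\xi)_P$ does not depend on the two middle entries of $\xi$. So it lies in $\mathrm{dom}f$ whenever the end entries $(\xi_b,\xi_c)$ lie in $\mathrm{dom}f_j^z$. Consequently,
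$$g(\iota(\xi))=f_j^z(\xi)\quad\text{whenever }(\xi_b,\xi_c)\in\mathrm{dom}f_j^z.\tag{3}$$

Write $g=g_1g_2$, where $g_1$ collects the potentials whose sets contain $d_j$ or $e_j$. Then $g_1\circ\iota$ factorises according to the square, and $g_2\circ\iota$ depends only on $(\xi_b,\xi_c)$. Let $\mu(\xi_b,\xi_c)$ equal $g_2\circ\iota$ on $\mathrm{dom}f_j^z$ and 1 elsewhere. By (3), $(g_1\circ\iota)\cdot\mu$ is an extension of $f_j^z$.

The function $g_1$ depends only on the coordinates in $B_j$ and $Q_j$. By (2), the value of this extension at $x_{Q_j}$ is therefore $g_1(x)>0$, so the extension is proper. But $f_j^z$ is one of the functions $\chi_{\beta,\gamma}$, which contradicts Lemma 6(a).

**III.** *If there is no winning strategy, then every function (1) has a total extension.*

Choose a maximal extension $g_j^z$ of each $f_j^z$. Its domain is connected by Lemma 6(b). Put
$$\varphi'(x_Z)=\begin{cases}\varphi(x_Z)&\text{if }x_Z\in\mathrm{dom}_Zf,\\ 0&\text{if }x_Z\notin\mathrm{dom}_Zf\text{ and }x_P\in\mathrm{dom}f,\\ 1&\text{if }x_P\notin\mathrm{dom}f,\end{cases}$$
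and define $g$ by (1) from $\varphi'$ and the functions $g_j^z$.

If $x_Z\in\mathrm{dom}_Zf$, then $(x_{b_j},x_{c_j})\in\mathrm{dom}f_j^{\,x_{B_j}}$ for every $j$, so $g(x)=f(x)$. In the second case both functions vanish. Thus $g$ extends $f$.

Now fix $w\in\mathsf X_P\setminus\mathrm{dom}f$ and define a strategy as follows. For a binary player, $E_j(z)$ is the domain of $g_j^{[z,w_{a_j}]}$. For a unary player, $h_j(z)$ is any element of the row of $w_{a_j}$ in the domain of $g_j^z$.

By assumption, this strategy has a survivor $y\in\mathsf X_V$. For $x_Z=[w,y]$, every pair $(x_{b_j},x_{c_j})$ lies in the domain of $g_j^{\,x_{B_j}}$. We can thus choose $x_{d_j}$ and $x_{e_j}$, separately for each $j$, so that $g(x)>0$. Hence $w\in\mathrm{dom}\,g$, and $g$ is total. □

### A3. Proof of Proposition 8

**I.** *Part (a) holds.*

Use the given simple strategy in every copy of $\Delta$, and let $\gamma_i$ witness the $i$th demand. Every $i$th link uses the cross
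$$x_{v_i}=\gamma_i(x_{O_i})\quad\text{or}\quad x_{s_i}=x_{t_{i-1}},$$
whose centre is determined by its view. The first alternative never holds for a survivor. By induction on the level, every survivor of a relay has the same value at the entry and at the exit. The closing player prescribes the value of the exit plus 1, modulo $q$. No survivor remains.

For (b), fix any $q$-strategy for $\Delta^{[k]}$. Call a map $\theta:\mathsf X\to\mathsf X$ *realisable* in a relay if, for every $\sigma\in\mathsf X$, the relay taken on its own has a survivor with entry value $\sigma$ and exit value $\theta(\sigma)$. The *rank* of a map is the size of its image.

**II.** *Under the assumption of (b), every relay of level $\ell\le k-1$ has a realisable map of rank at most $\max(1,q-\ell)$.*

At level 0 take the identity. Consider a relay of level $\ell+1$. Let $\theta_0,\dots,\theta_m$ be realisable in $\Lambda_0,\dots,\Lambda_m$ and have rank at most $r=\max(1,q-\ell)$.

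The strategy used in the new copy of $\Delta$ fails some demand $(O_i,v_i)$. This means that there is $z\in\mathsf X_{O_i}$ such that, for every $\beta\in\mathsf X$, this copy has a survivor $y^\beta$ with
$$y^\beta_{O_i}=z,\qquad y^\beta_{v_i}=\beta.$$
Let $E(\sigma)$ be the relation used by the $i$th link when it sees $z$ on $O_i$ and $\sigma$ at $t_{i-1}$. Call $\lambda:\mathsf X\to\mathsf X$ a *$\beta$-selection* if $\lambda(\sigma)\in E(\sigma)[\beta]$ for all $\sigma$. Such maps exist because connected relations have no empty rows.

Fix the configuration $y^\beta$ on the copy of $\Delta$. For every link $j$ we can choose a map $\lambda_j$ such that the link is obeyed whenever $x_{s_j}=\lambda_j(x_{t_{j-1}})$. For $\lambda_i$ we may take any $\beta$-selection. The relays $\Lambda_j$ are disjoint, so the composition
$$\theta_m\circ\lambda_m\circ\theta_{m-1}\circ\dots\circ\lambda_1\circ\theta_0$$
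is realisable. Its rank is at most that of $\theta_i\circ\lambda_i\circ\theta_{i-1}$. This settles the case $r=1$.

Let $r\ge2$. Suppose, for a contradiction, that $\theta_i\circ\lambda\circ\theta_{i-1}$ has rank $r$ for every $\beta$ and every $\beta$-selection $\lambda$. Then $K=\theta_{i-1}(\mathsf X)$ and $K'=\theta_i(\mathsf X)$ both have $r$ elements, and every such $\theta_i\circ\lambda$ maps $K$ bijectively onto $K'$.

Fix $\sigma\in K$, and let $\tau,\tau'$ lie in the same row $E(\sigma)[\beta]$. There are two $\beta$-selections that take the values $\tau$ and $\tau'$ at $\sigma$ and agree elsewhere. Two bijections from $K$ onto $K'$ cannot differ at just one point, so $\theta_i(\tau)=\theta_i(\tau')$.

Thus $\theta_i$ is constant on each row of $E(\sigma)$. Since $E(\sigma)$ is connected, $\theta_i$ is constant on $\mathsf X$. This contradicts $|K'|=r\ge2$.

**III.** *Part (b) holds.*

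Since $q\le k$, Step II gives a constant map, with some value $\tau$, that is realisable in the whole relay. Let $h$ be the function of the closing player. The relay has a survivor with entry value $h(\tau)$ and exit value $\tau$. This configuration also obeys the closing player, so the strategy is not winning. □

### A4. Proof of Proposition 10

**I.** *Part (a) holds.*

Let the functions $\phi_i$ witness that $\Phi$ is true. In this step, arithmetic is modulo $q$.

The player of each message $r$ prescribes a value different from the values of $r^{(1)},\dots,r^{(q-1)}$. The player of $y_i$ prescribes $\phi_i(\bar x_{D_i})+x_{u_0}$, where $\bar x_u=\min(x_u,1)$. If a survivor has $x_{u_0}=0$, then its values $x_{y_i}$ are Boolean and, together with $\bar x_{u_1},\dots,\bar x_{u_n}$, satisfy all clauses. So no survivor agrees with a forbidden assignment.

For $\rho=(\rho_1,\dots,\rho_{q-1})\in\mathsf X_R$ put
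$$\kappa_0(\rho)=\rho_1-\sum_{\alpha=2}^{q-1}\rho_\alpha,\qquad \kappa_1(\rho)=\rho_1,\qquad \kappa_\alpha(\rho)=\rho_1+\rho_\alpha\quad(2\le\alpha\le q-1).$$
These $q$ values sum to $q\rho_1=0$. Hence any $q-1$ of them determine all of them, and so determine $\rho$. Any single one, together with $\rho_2,\dots,\rho_{q-1}$, determines $\rho_1$.

The player with target $(v,v^\alpha)$ uses the cross
$$x_v=\alpha\quad\text{or}\quad x_{v^\alpha}=\kappa_\alpha(x_R).$$
Every receiver can now compute its message from its view.

- In stage 2, it subtracts $\phi_i(\bar x_{D_i})$ from $x_{y_i}$.
- In stage 3, it uses the $q-1$ values $x_{v^\alpha}$ with $\alpha\ne x_v$.
- In stage 4, it finds $v\in Y_\nu$ with $x_v\ne\nu(v)$ and uses $x_{v^{\nu(v)}}$.

Let each receiver prescribe this value, and an arbitrary value on views that cannot occur. All demands are then met with $\gamma$ the identity.

For (b), fix a $q$-strategy meeting all the demands. The variables of $\Delta_\Phi$ were introduced one at a time. Each is the variable $c_j$ of at most one player, whose other variables were introduced earlier. Since connected relations have no empty rows, survivors can be built in this order, and every permitted choice can be continued.

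**II.** *The function of every message player is onto $\mathsf X$. For every receiver of a message $r$, the value $x_r$ of a survivor is determined by its values on the view of that receiver.*

Every message has a receiver. Fix a receiver of $r$, with target $o$, and let $\gamma_1,\dots,\gamma_{q-1}$ witness its demands. Let $h:\mathsf X^{q-1}\to\mathsf X$ be the function of the player of $r$. For $\alpha$ in the image of $h$, let $T_\alpha\ne\emptyset$ be the set of values $x_o$ of survivors with $x_r=\alpha$.

Suppose that $h$ is not onto, or that two of the sets $T_\alpha$ intersect. Then there is a list $\tau_1,\dots,\tau_{q-1}$, possibly with repetitions, containing an element of every $T_\alpha$. Put
$$w=(\gamma_1(\tau_1),\dots,\gamma_{q-1}(\tau_{q-1})).$$
There is a survivor with $x_r=h(w)$ and $x_o=\tau_i$ for some $i$. The variables $r^{(1)},\dots,r^{(q-1)}$ are involved in no player other than that of $r$. Replacing their values by $w$ therefore gives another survivor. It satisfies $x_{r^{(i)}}=\gamma_i(x_o)$, a contradiction.

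So $h$ is onto and $x_o$ determines $x_r$. Finally, $x_o$ is a function of the view.

**III.** *Let $\mathcal Y\subseteq\mathsf X_Y$ consist of the configurations obeying the players of the $y_i$. Let $E_{v,\alpha}(\rho)$ be the relation used by the player with target $(v,v^\alpha)$ on the view $\rho$. Every choice of*
$$x_Y\in\mathcal Y,\qquad x_R\in\mathsf X_R,\qquad x_{v^\alpha}\in E_{v,\alpha}(x_R)[x_v]\quad(v\in Y,\ \alpha\in\mathsf X)$$
*occurs in a survivor. Moreover, every $v\in Y$ takes all $q$ values on $\mathcal Y$.*

The first claim holds because the message functions are onto and have disjoint sets of arguments. The second is clear for $u_0,\dots,u_n$. For $y_i$, apply Step II to its receiver in stage 2. With $x_{D_i}$ fixed, the map $x_{u_0}\mapsto x_{y_i}$ is injective, and hence bijective.

**IV.** *For each $v\in Y$ there is a permutation $\pi_v$ of $\mathsf X$ such that $E_{v,\alpha}(\mathbf 0)[\pi_v(\alpha)]=\mathsf X$ for all $\alpha$, where $\mathbf 0=(0,\dots,0)\in\mathsf X_R$.*

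Put $n_\alpha(\rho,\beta)=|E_{v,\alpha}(\rho)[\beta]|\ge1$. A connected graph on $2q$ vertices has at least $2q-1$ edges. Therefore
$$\prod_\beta n_\alpha(\rho,\beta)\ \ge\ 1+\sum_\beta\bigl(n_\alpha(\rho,\beta)-1\bigr)\ \ge\ q.\tag{4}$$
The first inequality is strict if two factors exceed 1. So the product equals $q$ only if one factor is $q$ and all the others are 1.

By the inequality of arithmetic and geometric means and by (4), every $\rho$ satisfies
$$\sum_\beta\prod_\alpha n_\alpha(\rho,\beta)\ \ge\ q\,\Bigl(\prod_\alpha\prod_\beta n_\alpha(\rho,\beta)\Bigr)^{1/q}\ \ge\ q^2.\tag{5}$$

On the other hand, fix $\beta$ and consider the boxes $\prod_\alpha E_{v,\alpha}(\rho)[\beta]\subseteq\mathsf X^q$, $\rho\in\mathsf X_R$. They are pairwise disjoint. Otherwise, Step III would give two survivors that agree on $v,v^0,\dots,v^{q-1}$ and differ on $R$, contrary to Step II for the receivers of stage 3. Summing the sizes of the boxes, and then summing over $\beta$, gives
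$$\sum_\rho\sum_\beta\prod_\alpha n_\alpha(\rho,\beta)\ \le\ q\cdot q^q=q^{q-1}\cdot q^2 .$$

There are $q^{q-1}$ values of $\rho$, so equality holds throughout (5) and (4) for every $\rho$. Take $\rho=\mathbf 0$. Equality in (4) gives, for each $\alpha$, a unique $\beta=\pi_v(\alpha)$ with $n_\alpha(\mathbf 0,\beta)=q$, all other rows being singletons. Equality in (5) gives $\prod_\alpha n_\alpha(\mathbf 0,\beta)=q$ for every $\beta$. Hence each $\beta$ equals $\pi_v(\alpha)$ for exactly one $\alpha$.

**V.** *There are no $y\in\mathcal Y$ and forbidden assignment $\nu$ such that $y_v=\pi_v(\nu(v))$ for all $v\in Y_\nu$.*

Suppose that there are. Take a survivor $x$ with $x_Y=y$ and $x_R=(1,0,\dots,0)$. By Step IV, the rows $E_{v,\nu(v)}(\mathbf 0)[y_v]$, $v\in Y_\nu$, all equal $\mathsf X$. By Step III, there is thus a survivor $x'$ with $x'_Y=y$ and $x'_R=\mathbf 0$ that agrees with $x$ on all the variables $v^{\nu(v)}$, $v\in Y_\nu$. The two survivors agree on the view of the receiver for $\nu$ and differ at $r_1$. This contradicts Step II.

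**VI.** *The formula $\Phi$ is true.*

Rename the values of each $v\in Y$ by $\pi_v^{-1}$. By Step V, no member of $\mathcal Y$ now agrees with a forbidden assignment. Give $u_0$ the value 0 and give $u_1,\dots,u_n$ arbitrary Boolean values. The value prescribed for $y_i$ is then a function $\phi_i$ of the values on $D_i$ alone. The forbidden assignments of the second kind show that $\phi_i$ is Boolean. Those of the first kind show that every clause is satisfied. □
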